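\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Pib}{\mathbf{\Pi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\ow}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AK}{AK}
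\DeclareMathOperator{\STAB}{STAB}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}

\begin{document}
\title{Orthogonal Packings and the Leakage of\\ Exact Coded Regression over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of a real data matrix $\Ab$ can be hidden from colluding workers when a server must recover $\Ab^T\Ab$ exactly, despite stragglers, with a vanishing fraction of the multiplications of the matrix product. The pattern of coalitions and stragglers is fixed, and the dimensions grow. Schemes may be interactive, randomized and nonlinear, and are built from real-analytic operations and branching. Leakage is the fraction of the digits of a uniformly random $\Ab$ that a coalition learns, accumulated over all straggler sets. We show that the fractions which can be hidden are precisely the limits of normalized dimensions of subspaces, one per coalition, that are orthogonal whenever two coalitions cover a set of responsive workers. For any $t$ colluders and any $s$ stragglers, the least average leakage is the minimum over $r$ of the probability that a random committee of $2r+s+1$ workers has more than $r$ colluders. To prove this, we extend the Ahlswede--Khachatrian theorem to subspaces. In this case, mixing the samples before distributing them gains nothing. For other patterns it gains an unbounded factor, and the optimal weighted leakage is uncomputable.
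\end{abstract}

\section{Introduction and Preliminaries}
\label{intro}

Secure coded regression has three aims: to relieve a central server of its computation, to tolerate stragglers, and to conceal the data from the workers. Charalambides, Mahdavifar, Pilanci and Hero \cite{CMPH22,CMPH23} pursue all three by multiplying $\Ab\in\R^{N\times d}$ by a secret orthonormal matrix before partitioning it. They give an information-theoretic guarantee for general orthonormal keys and a finite message space, and turn to Hadamard transforms for speed. Their work raises two questions. How much of the data can any fast server conceal? Does mixing the samples help?

We answer both for exact recovery of the Gram matrix $\Ab^T\Ab$, which is obtained from $d+1$ exact gradients. Say that two coalitions \textit{conflict} if together they contain all responsive workers, for some admissible set of stragglers. Assign a subspace of $\R^N$ to each coalition, so that conflicting coalitions receive orthogonal subspaces. A one-round linear scheme then hides from each coalition the component of the data in its subspace. Our main result, Theorem \ref{region_thm}, is that this is all a fast server can do. Any fixed improvement costs the server a constant fraction of the multiplications of the whole product. The model allows any interaction and any amount of real-analytic computation by the workers.

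With $K$ workers, of which any $t$ may collude and any $s$ may straggle, we solve the resulting optimization problem. The least fraction of the data that an average coalition $C$ learns is
\begin{equation}
\label{lambda_star}
 \lambda^\star=\min_{0\leqslant r\leqslant (K-s-1)/2}\ \Pr\big[\,|C\cap[2r+s+1]|>r\,\big],
\end{equation}
where $[n]=\{1,\ldots,n\}$ and $C$ is a uniform $t$-subset of $[K]$. The choice $r=0$ is the replication used in gradient coding \cite{TLDK17}, and $r=t$ is polynomial secret sharing \cite{BGW88,YLR19}. Intermediate values can beat both. None of these schemes mixes samples. For general patterns, however, mixing can hide an arbitrarily large multiple of what sample-by-sample encoding hides, and no algorithm computes the optimum.

Earlier work identifies when the leakage can be zero. Polynomial codes achieve this for $K\geqslant 2t+s+1$ \cite{BGW88,YLR19}, have real-valued versions \cite{SMA21}, and can save the server computation \cite{DEHK20}. Without stragglers, the absence of conflicts is the condition of Hirt and Maurer \cite{HM00} for private multiparty computation. Below the threshold, Cadambe et al.\ \cite{CDJC23} determine a privacy--accuracy tradeoff for additive encodings and affine decoders. Cohen et al.\ \cite{CDS26} bound the privacy of low-rank additive masks for a single worker. Our converse covers nonlinear and interactive schemes, and is tight for every fixed pattern. Computational security can be much cheaper \cite{BN25,VZ25}, and is not considered here.

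Several of our tools have precedents. The passage from multiplications to tensor rank follows Strassen \cite{Str73}. The closest lower bound is that of Bogdanov et al.\ \cite[Thm.~3.1]{BDF23}, who show that preprocessing two matrices separately does not help to multiply them. Assignments of orthogonal subspaces to adjacent vertices are the \textit{projective packings} of quantum graph theory \cite{Rob13,MRV16}. Our bound for such packings follows from Wilson's eigenvalue method \cite{Wil84} in the range where $r=0$ is optimal, and Ellis et al.\ \cite{EFF26} prove an analogous bound for Chv\'atal's conjecture. We obtain all ranges by adapting the argument of Ahlswede and Khachatrian \cite{AK97}.

Section \ref{model_sec} sets up the model. Section \ref{region_sec} presents the scheme and its converse, Section \ref{thr_sec} the threshold case, and Section \ref{mix_sec} the advantage of mixing. We conclude in Section \ref{concl_sec}. The proofs are in the appendices.

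\section{Coded Linear Regression with a Fast Server}
\label{model_sec}

\subsection{Gradients and the Gram Matrix}

Let $N\geqslant d$. The gradient of $\|\Ab\xb-\bb\|_2^2$ is $g(\xb)=2\Ab^T(\Ab\xb-\bb)$, so the $j^{th}$ column of $\Ab^T\Ab$ is $(g(\mathbf e_j)-g(\mathbf 0))/2$. Conversely, the Gram matrix of $[\Ab\ \bb]$ determines every gradient. We therefore take the computation of $\Ab^T\Ab$ as the server's task.

The \textit{rank} of a bilinear map is the least number of products $\alpha(u)\beta(v)$ of linear forms whose span contains all its coordinates. Let $R(a,b,c)$ be the rank of multiplying real $a\times b$ and $b\times c$ matrices, and put $R\coloneqq R(d,N,d)$. With $R$ multiplications the server can work alone and leak nothing. Partitioning into blocks gives, for positive integers $q,\kappa$,
\begin{equation}
\label{blocks}
 R\leqslant\lceil d/q\rceil^2\,\lceil N/\kappa\rceil\cdot R(q,\kappa,q).
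\end{equation}

\subsection{Stragglers, Coalitions and Schemes}

A \textit{pattern} consists of nonempty families $\Cc$ and $\Zc$ of subsets of $[K]$, the coalitions and the straggler sets, with $[K]\notin\Zc$. We write $M=|\Cc|$. The \textit{conflict graph} $\Gamma$ has vertex set $\Cc$, and
$$ C\sim C'\iff C\cup C'\cup Z=[K]\ \text{ for some }Z\in\Zc. $$
Loops are allowed.

Initially the server holds the entries of $\Ab$, and the workers hold nothing. In one step, a party may:
\begin{itemize}
\item draw a fresh standard Gaussian \textit{coin};
\item form a fixed affine combination of values it holds;
\item apply a real-analytic function to one or two values it holds, within the function's open domain (a \textit{nonlinear step});
\item send a value it holds to any other party;
\item branch on whether a value it holds is $<0$, $=0$ or $>0$.
\end{itemize}
A program is a tree of such steps that terminates almost surely. This includes divisions, square roots, rounding, discrete randomness and Haar sampling.

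\begin{Def}
A \textbf{scheme} is a program consisting of a setup, in which only the server acts, and one session for each $Z\in\Zc$. In session $Z$, only the server and the workers outside $Z$ act. They use only values from the setup and from that session. The scheme has \textbf{cost} $T$ and \textbf{error} $\delta$ if, with probability at least $1-\delta$, the following holds for every $Z$: the server outputs $\Ab^T\Ab$ in session $Z$, and takes at most $T$ nonlinear steps in the setup and that session together.
\end{Def}

Communication, affine steps and the workers' computations are free. The \textit{view} $V_C$ is the list of all values held by members of $C$, over all sessions. This reflects an iterative computation, in which the stored data stay in place while the stragglers change. In a \textit{one-round} scheme the workers receive nothing after the setup, so the sessions reveal nothing further to them.

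\subsection{Equivocation}

Throughout, $\Ab$ is uniform on $(0,1)^{N\times d}$. Let $[\Ab]_\ell$ be its entrywise truncation to $\ell$ binary digits. The \textit{equivocation} of $C$ is
\begin{equation}
\label{equiv}
 e_C\coloneqq\lim_{\ell\to\infty}\frac{H\big([\Ab]_\ell\mid V_C\big)}{Nd\,\ell}\ ,
\end{equation}
and its \textit{leakage} is $1-e_C$. This is a normalized conditional information dimension \cite{Ren59,GK18}. It is a lenient measure of secrecy, which strengthens the converse: any scheme with $I(\Ab;V_C)<\infty$ has leakage zero.

The \textit{seed} $z$ of an execution consists of $\Ab$ and the coins drawn. Where $V_C$ is differentiable in $z$, define
$$ \Hc_C(z)\coloneqq\{\dd\Ab(u)\ :\ \dd V_C(u)=0\}\subseteq\R^{N\times d}, $$
with differentials taken at $z$. These are the directions in which the data can move without changing the view to first order.

\begin{Lemma}
\label{dim_lem}
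Almost every seed has a neighborhood on which the scheme follows one path and all values are analytic in the seed. The limit \eqref{equiv} exists, and $e_C=\E[\dim\Hc_C]/(Nd)$.
\end{Lemma}

\begin{Def}
Fix a pattern. A vector $p\in[0,1]^{\Cc}$ is \textbf{achievable by a fast server} if there is a sequence of schemes with $N\geqslant d\to\infty$, cost $o(R)$ and error $o(1)$, such that $\liminf e_C\geqslant p_C$ for all $C\in\Cc$.
\end{Def}

\section{Orthogonal Packings and Masks}
\label{region_sec}

A \textit{packing} of $\Gamma$ in $\R^m$ is a family of subspaces $(W_C)_{C\in\Cc}$ with $W_C\perp W_{C'}$ whenever $C\sim C'$. Its \textit{profile} is the vector $(\dim W_C/m)_C$. Let $\Pc(\Gamma)$ be the closure of the set of profiles, over all $m$. Taking direct sums and subspaces shows that $\Pc(\Gamma)$ is convex, and closed under decreasing coordinates within $[0,1]^\Cc$.

\begin{Thm}
\label{region_thm}
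For every fixed pattern, the set of vectors achievable by a fast server is $\Pc(\Gamma)$.
\end{Thm}

\subsection{The Scheme}

Algorithm \ref{alg} is replicated secret sharing \cite{ISN87,Mau06}, with each mask confined to a subspace. Whenever no responsive worker holds a given pair of masks, their product is zero by orthogonality.

\begin{algorithm}[h]
{\small
\KwIn{$\Ab\in\R^{N\times d}$, a packing $(W_C)$ in $\R^m$, and $\sigma>0$}
\KwOut{$\Ab^T\Ab$}
\For{$C\in\Cc$}{
 draw $\Xb_C\in\R^{N\times d}$, each column consisting of $\lfloor N/m\rfloor$ independent $\mathcal N(0,\sigma^2\Ib)$ vectors of $W_C$, padded with zeros\\
 send $\Xb_C$ to all workers outside $C$
}
send $\Xb_0\gets\Ab-\sum_C\Xb_C$ to all workers\\
each worker returns $\Xb_i^T\Xb_j$ for all $\Xb_i,\Xb_j$ it holds\\
add one copy of the product for each pair $(i,j)$ received
}
\caption{Orthogonally Masked Shares}
\label{alg}
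\end{algorithm}

\begin{Prop}
\label{ach_prop}
Algorithm \ref{alg} is a one-round scheme with cost $0$, error $0$, and $e_C\geqslant(1-m/N)\dim W_C/m$. For a fixed pattern and packing, the server performs $\ow(Nd)$ arithmetic operations.
\end{Prop}

\subsection{The Converse}

\begin{Thm}
\label{conv_thm}
Let $0<\eta\leqslant1$ and $d\geqslant4/\eta$. For every scheme with error $\delta$ and cost
$$ T<\frac{\eta^3}{486\,M}\cdot R, $$
there is a $p\in\Pc(\Gamma)$ with $e_C\leqslant p_C+\eta+\delta$ for all $C\in\Cc$.
\end{Thm}

The proof rests on two lemmas. The first differentiates the output along two directions, hidden from two conflicting coalitions. Each responsive worker misses one of the directions, so only the server can create a product of them.

\begin{Lemma}
\label{curv_lem}
For a scheme with cost $T$ and error $\delta$, the following holds with probability at least $1-\delta$ over the seed. For all $C\sim C'$, the bilinear map $(\Eb,\Fb)\mapsto\Eb^T\Fb+\Fb^T\Eb$ on $\Hc_C\times\Hc_{C'}$ has rank at most $2T$.
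\end{Lemma}

The spaces $\Hc_C$ are arbitrary subspaces of $\R^{N\times d}$, whereas Algorithm \ref{alg} hides the same subspace in every column. The second lemma recovers this structure with almost no loss in relative dimension, which is what makes the converse tight.

\begin{Lemma}
\label{proj_lem}
Let $\Hc\subseteq\R^{N\times d}$ be a subspace of codimension $c$, and let $0<d'<d$. For almost every $\Gb\in\R^{d\times d'}$, there is a subspace $W\subseteq\R^N$ with $\dim W\geqslant N-c/(d-d')$, such that every $N\times d'$ matrix with columns in $W$ equals $\Eb\Gb$ for some $\Eb\in\Hc$.
\end{Lemma}

\section{The Threshold Case}
\label{thr_sec}

Let $\Cc$ consist of all $t$-subsets of $[K]$ and $\Zc$ of all $s$-subsets, where $1\leqslant t\leqslant K$ and $0\leqslant s<K$. Two coalitions conflict exactly when their complements share at most $s$ workers.

For $1\leqslant\tau\leqslant k\leqslant n$, let $\AK(n,k,\tau)$ be the maximum, over integers $0\leqslant r\leqslant(n-\tau)/2$, of the number of $k$-sets $S\subseteq[n]$ with $|S\cap[\tau+2r]|\geqslant\tau+r$. The complete intersection theorem \cite{AK97} states that a family of $k$-subsets of $[n]$, any two of which share at least $\tau$ points, has at most $\AK(n,k,\tau)$ members. It is the case $m=1$ of the next result.

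\begin{Thm}
\label{AK_thm}
Let $1\leqslant\tau\leqslant k\leqslant n$. Assign a subspace $W_S\subseteq\R^m$ to each $k$-set $S\subseteq[n]$, so that $W_S\perp W_{S'}$ whenever $|S\cap S'|<\tau$. Then
$$ \sum_S\dim W_S\leqslant m\cdot\AK(n,k,\tau). $$
\end{Thm}

The matching \textit{committee scheme} is simpler than Algorithm \ref{alg}. Take an $r$ that attains \eqref{lambda_star}. Divide the rows of $\Ab$ as evenly as possible into blocks $\Ab_J$, one for each $J\subseteq[K]$ of size $2r+s+1$. Let $f_J$ be a matrix polynomial of degree at most $r$, with $f_J(0)=\Ab_J$ and all other coefficients independent Gaussian. Worker $i\in J$ stores $f_J(i)$ and returns $f_J(i)^Tf_J(i)$. The server interpolates at zero and sums over $J$.

\begin{Thm}
\label{thr_thm}
Fix $K,t,s$. Every vector achievable by a fast server has average at most $1-\lambda^\star$. The committee scheme has cost $0$, error $0$, and leakage at most $\lambda^\star+\ow(1/N)$ to every coalition.
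\end{Thm}

For example, let $K=8$, $t=4$ and $s=1$. Replication leaks $55/70$ of the data, while committees of four leak $53/70$, and no fast server does better.

For $s=0$, the optimal leakage is $0$ when $t<K/2$ and $t/K$ otherwise. Thus, once half of the workers collude, the plain uncoded partition of $\Ab$ is optimal. In this case the factor $M$ of Theorem \ref{conv_thm} can be removed.

\begin{Prop}
\label{hoff_prop}
Let $s=0$, $t\geqslant K/2$, $0<\eta\leqslant1$ and $d\geqslant4/\eta$. A scheme with error $\delta$ and cost $T<\eta^4R/810$ has average leakage at least $t/K-\eta-\delta$.
\end{Prop}

This applies to the orthonormal encodings $\Pib\Ab$ of \cite{CMPH22}, which give exact gradients when all workers respond. However $\Pib$ is drawn, and however $\Pib\Ab$ is computed in our model, a fast encoding has asymptotically no less average leakage to $t\geqslant K/2$ workers than $\Pib=\Ib_N$. The secrecy theorem of \cite{CMPH22} assumes a finite message space, and is not contradicted.

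\section{The Advantage of Mixing Samples}
\label{mix_sec}

Call a one-round scheme \textit{row-wise} if each value of its setup depends only on one row of $\Ab$ and on coins reserved for that row. The committee scheme is row-wise. Let $\STAB(\Gamma)$ be the convex hull of the indicator vectors of independent sets of $\Gamma$.

\begin{Prop}
\label{row_prop}
For every fixed pattern, the set of vectors achievable by a fast server with row-wise schemes is $\STAB(\Gamma)$.
\end{Prop}

Mixing therefore helps exactly when $\Pc(\Gamma)\neq\STAB(\Gamma)$. This is the same gap that separates entangled from classical strategies in nonlocal games \cite{MRV16}. Since every simple graph is a conflict graph, the theorems of \cite{FR87} and \cite{JNVWY20} have the following consequences.

\begin{Thm}
\label{mix_thm}
Consider patterns without stragglers, $\Zc=\{\emptyset\}$.
\begin{enumerate}
\item There is a constant $\theta<1$ such that, for each $n$ divisible by $4$, some pattern has the following property. A fast server achieves equivocation $1/n$ for every coalition, while every vector it achieves row-wise has average at most $\theta^n$.
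\item Given a pattern and rational weights $w_C\geqslant0$, it is undecidable whether the maximum of $\sum_Cw_Cp_C$, over vectors $p$ achievable by a fast server, equals $1$ or is at most $3/4$, even when one of the two is promised.
\end{enumerate}
\end{Thm}

\section{Concluding Remarks}
\label{concl_sec}

For exact Gram matrices in the real-analytic model, the secrecy available to a fast server is described by orthogonal packings of the conflict graph. Interaction and nonlinear encodings add nothing to a single round of linear masks. Mixing samples is unnecessary for the average leakage of threshold patterns, and can be essential for other patterns.

Our converse does not cover schemes that are only approximately correct, or that return only a few gradients or a single least squares solution. It also makes no claim about bit complexity. Finally, for $s>0$ we do not know whether the dependence of Theorem \ref{conv_thm} on $K$ can be removed in the threshold case.

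\appendices
\section{Proofs of Section \ref{model_sec}}

We use the fact that an analytic function on a connected open set vanishes either identically or on a null set.

\begin{proof}[Proof of Lemma \ref{dim_lem}]
Fix a finite initial path of the program. We claim that the seeds following it form, up to a null set, an open set on which all values computed so far are analytic. This holds initially, and is preserved by every step other than a branch. At a branch on a value $y$, use the sets $\{y<0\}$ and $\{y>0\}$, and the union of the components on which $y\equiv0$. Only a null set is lost, which proves the claim.

There are countably many terminating paths. From each component of each of their open sets, remove the relatively closed null set where some $\dd V_C$ or $\dd(V_C,\Ab)$ has less than its maximal rank on that component. Call the components of what remains \textit{cells}. There are countably many cells, and their total probability is one. On a cell,
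$$ h\coloneqq\dim\Hc_C=\operatorname{rank}\dd(V_C,\Ab)-\operatorname{rank}\dd V_C $$
is constant.

Fix $C$ and a point of a cell. Choose entries $y$ of $V_C$ whose differentials form a basis for those of $V_C$. Add $h$ entries $a$ of $\Ab$ to obtain a basis for the differentials of $(V_C,\Ab)$. Complete these to local coordinates $(y,a,w)$. Take a box in these coordinates whose closure is compact in the chart. Since the ranks are constant, on this box $V_C$ is a function of $y$, and $\Ab$ is a Lipschitz function of $(y,a)$. The density of $(y,a,w)$ lies between two positive constants.

Condition on the box. Knowing $V_C$ is then equivalent to knowing $y$. Given $y$, the matrix $[\Ab]_\ell$ takes $\ow(2^{h\ell})$ values, by the Lipschitz property. Each has probability $\ow(2^{-h\ell})$, since $\Ab$ contains the entries $a$. Hence
\begin{equation}
\label{box_ent}
 H\big([\Ab]_\ell\mid V_C,\ \text{seed in the box}\big)=h\ell+\ow(1),
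\end{equation}
with a constant depending on the box but not on $\ell$.

Cover each cell by countably many such boxes, and remove from each the closures of its predecessors. What remains of a box is open, so it is a disjoint union of dyadic sub-boxes up to a null set. We thus obtain disjoint boxes with probabilities $\pi_1,\pi_2,\ldots$ summing to one, and dimensions $h_1,h_2,\ldots$

Fix $n$. Let $J$ be the index of the box containing the seed if this index is at most $n$, and $J=0$ otherwise. Conditioning on $J$ changes an entropy by at most $\log_2(n+1)$. By \eqref{box_ent}, all limit points of $H([\Ab]_\ell\mid V_C)/\ell$ lie between
$$ \sum_{j\leqslant n}\pi_jh_j\quad\text{and}\quad\sum_{j\leqslant n}\pi_jh_j+Nd\sum_{j>n}\pi_j\ . $$
Letting $n\to\infty$ completes the proof.
\end{proof}

Call a cell \textit{good} if, throughout it, every session is correct and meets the bound $T$. The number of steps is constant on a cell, and the difference between an output and $\Ab^T\Ab$ is analytic. So success has probability zero within any other cell, and the good cells have total probability at least $1-\delta$.

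\section{Proofs of Section \ref{region_sec}}

\begin{proof}[Proof of Proposition \ref{ach_prop}]
We have $\Ab^T\Ab=\sum_{i,j}\Xb_i^T\Xb_j$, over $i,j\in\{0\}\cup\Cc$. Fix $Z\in\Zc$. The product $\Xb_0^T\Xb_0$ is received, as $Z\neq[K]$. If $\Xb_C^T\Xb_{C'}$ is not received, then $C\cup C'\cup Z=[K]$, so the product is zero. If a product of $\Xb_0$ and $\Xb_C$ is not received, then $C\cup Z=[K]$. In that case $C\sim C$ and $\Xb_C=0$. The output is therefore correct.

Adding the same admissible value of $\Xb_C$ to both $\Ab$ and $\Xb_C$ leaves $V_C$ unchanged. Hence $\dim\Hc_C\geqslant d\lfloor N/m\rfloor\dim W_C$, and Lemma \ref{dim_lem} gives the bound on $e_C$. The server's computations are affine. They take $\ow(MmNd)$ operations for encoding and $\ow(M^2d^2)$ for decoding.
\end{proof}

\begin{proof}[Proof of Lemma \ref{curv_lem}]
Fix a seed $z$ in a good cell, and let $C\cup C'\cup Z=[K]$ with $Z\in\Zc$. For a value $y$ of the setup or of session $Z$, let $y''(u,v)$ be its Hessian at $z$, restricted to
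$$ (u,v)\in\ker\dd V_C\times\ker\dd V_{C'}. $$
We show by induction that all these forms lie in the span of a list of products of linear forms, which grows by at most two at each nonlinear step of the server.

Entries of $\Ab$ and coins have Hessian zero. Affine steps and messages preserve the claim. For $y=\phi(y_1,y_2)$, the chain rule gives
$$ y''(u,v)=\sum_{i=1}^2\phi_i\,y_i''(u,v)+\sum_{i=1}^2\dd y_i(u)\sum_{j=1}^2\phi_{ij}\,\dd y_j(v), $$
where $\phi_i,\phi_{ij}$ are partial derivatives evaluated at the fixed point. The first sum is in the current span. If a worker in $C$ takes the step, then $y_1,y_2$ belong to $V_C$, so $\dd y_i(u)=0$ and the second sum vanishes. If a worker in $C'$ takes it, then $\dd y_j(v)=0$. Otherwise the server takes it, and we add the two products in the second sum to the list. Functions of one value are a special case.

The output equals $\Ab^T\Ab$ near $z$. Its Hessian is $\Eb^T\Fb+\Fb^T\Eb$, for $\Eb=\dd\Ab(u)$ and $\Fb=\dd\Ab(v)$. Composing with linear right inverses of $u\mapsto\Eb$ and $v\mapsto\Fb$ proves the statement at every seed of every good cell.
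\end{proof}

\begin{proof}[Proof of Lemma \ref{proj_lem}]
Let $\Yc=\Hc^\perp$ in the Frobenius inner product, so $\dim\Yc=c$. Define
$$ L_\Gb:\R^{N\times d'}\to\R^{N\times d}/\Yc,\qquad\Qb\mapsto\Qb\Gb^T+\Yc. $$
Since $\langle\Qb,\Eb\Gb\rangle=\langle\Qb\Gb^T,\Eb\rangle$, we have $\ker L_\Gb=(\Hc\Gb)^\perp$. The map $L_\Gb$ is linear in $\Gb$. Almost every $\Gb$ has rank $d'$ and maximizes the rank of $L_\Gb$; fix such a $\Gb$.

As in \cite{Fla62}, maximality implies that
\begin{equation}
\label{flanders}
 L_{\Gb'}(\ker L_\Gb)\subseteq\operatorname{im}L_\Gb\quad\text{for all }\Gb'\in\R^{d\times d'}.
\end{equation}
Indeed, let the $L_\Gb\Qb_i$ form a basis of the image, and suppose that $\Qb\in\ker L_\Gb$ has $L_{\Gb'}\Qb$ outside the image. For small $\epsilon\neq0$, the vectors $L_{\Gb+\epsilon\Gb'}\Qb_i$ and $L_{\Gb+\epsilon\Gb'}(\Qb/\epsilon)=L_{\Gb'}\Qb$ are independent. This contradicts maximality.

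Let $\Pb\in\R^{d\times(d-d')}$ have orthonormal columns with $\Gb^T\Pb=0$. For $\Qb\in\ker L_\Gb$, \eqref{flanders} gives $\Qb\Gb'^T\in\Qb'\Gb^T+\Yc$ for some $\Qb'$. Thus $\Qb\Gb'^T\Pb\in\Yc\Pb$. As $\Gb'$ varies, $\Gb'^T\Pb$ ranges over all $d'\times(d-d')$ matrices.

Let $U\subseteq\R^N$ be the span of the columns of all $\Qb\in\ker L_\Gb$. By linearity, $\Yc\Pb$ contains every $N\times(d-d')$ matrix with columns in $U$. Therefore $(d-d')\dim U\leqslant c$. Take $W=U^\perp$. A matrix with columns in $W$ is orthogonal to $\ker L_\Gb$, so it lies in $\Hc\Gb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv_thm}]
Put $q=\lfloor\eta d/4\rfloor\geqslant1$. Then $2q\leqslant\eta d/2$ and $\lceil d/q\rceil\leqslant9/\eta$. Fix a seed in a good cell. Apply Lemma \ref{proj_lem} with $d'=2q$ to all the spaces $\Hc_C$, using a common $\Gb=[\Gb_1\ \Gb_2]$ with $q$ columns in each part. The resulting subspaces satisfy
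\begin{equation}
\label{W_dim}
 \frac{\dim W_C}{N}\geqslant\frac{\dim\Hc_C}{Nd}-\frac\eta2\ .
\end{equation}
To see this, let $\lambda=1-\dim\Hc_C/(Nd)$. If $\lambda>1-\eta/2$, the right side is negative. Otherwise $\lambda/(1-\eta/2)\leqslant\lambda+\eta/2$, and the bound of the lemma applies.

Let $\kappa$ be the largest rank of the inner product restricted to $W_C\times W_{C'}$, over all $C\sim C'$, with $\kappa=0$ if there are no conflicts. Suppose $\kappa\geqslant1$, and take a pair attaining it. For $\Xb,\Yb\in\R^{N\times q}$ with columns in $W_C$ and $W_{C'}$ respectively, choose $\Eb\in\Hc_C$ linearly in $\Xb$ and $\Fb\in\Hc_{C'}$ linearly in $\Yb$, so that
$$ \Eb\Gb=[\Xb\ \ 0]\qquad\text{and}\qquad\Fb\Gb=[0\ \ \Yb]. $$
Then
$$ \Gb_1^T\big(\Eb^T\Fb+\Fb^T\Eb\big)\Gb_2=\Xb^T\Yb. $$
There are $\Pb,\Qb\in\R^{N\times\kappa}$, with columns in $W_C$ and $W_{C'}$ respectively, such that $\Pb^T\Qb=\Ib_\kappa$. Substituting $\Xb=\Pb\Xb'$ and $\Yb=\Qb\Yb'$ yields $\Xb'^T\Yb'$ for arbitrary $\Xb',\Yb'\in\R^{\kappa\times q}$. Linear substitutions do not increase rank. By Lemma \ref{curv_lem} and \eqref{blocks},
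\begin{equation}
\label{kappa_bd}
 2T\geqslant R(q,\kappa,q)\geqslant\frac{\eta^2R}{81\lceil N/\kappa\rceil}\ .
\end{equation}

If $\kappa\geqslant\eta N/(2M)$, then $\lceil N/\kappa\rceil\leqslant3M/\eta$, and \eqref{kappa_bd} contradicts the assumption on $T$. So $M\kappa<\eta N/2$. The subspaces
\begin{equation}
\label{trim}
 W_C'\coloneqq W_C\cap\bigcap_{C'\sim C}W_{C'}^\perp
\end{equation}
form a packing in $\R^N$, and $\dim W_C'\geqslant\dim W_C-M\kappa$. By \eqref{W_dim}, its profile is at least $\dim\Hc_C/(Nd)-\eta$ in coordinate $C$.

Choose one such profile for each good cell, and the zero profile for every other cell. Let $p$ be their average, weighted by the probabilities of the cells. It lies in the closed convex set $\Pc(\Gamma)$. Lemma \ref{dim_lem} now gives $e_C\leqslant p_C+\eta+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{region_thm}]
Proposition \ref{ach_prop} achieves every profile. Letting the packing vary sufficiently slowly with $N$ achieves their limits. Conversely, let $p$ be achievable and fix $\eta$. Theorem \ref{conv_thm} applies to all but finitely many schemes of the sequence. So $p$ exceeds some point of $\Pc(\Gamma)$ by at most $2\eta$ in each coordinate. Let $\eta\to0$. As $\Pc(\Gamma)$ is compact and closed under decreasing coordinates, it contains $p$.
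\end{proof}

\section{Proofs of Section \ref{thr_sec}}

We first prove Theorem \ref{AK_thm}. Call a family $(W_S)$ as in its statement a packing, and call $\sum_S\dim W_S$ its \textit{weight}. We show that some packing of maximum weight consists of two chains of subspaces, which reduces the problem to families of sets. The exchanges in Lemma \ref{extent_lem} and the use of complements are adapted from \cite{AK97}.

Put
$$ u=k-\tau+1,\qquad\nu=n-2k+\tau-1, $$
so that $n=2u+\nu+\tau-1$. If $\nu<0$, any two $k$-sets share at least $\tau$ points, so $\AK(n,k,\tau)=\binom nk$ and the bound is trivial. If $\nu=0$ and $\tau=1$, then $n=2k$. Complementary sets then have total dimension at most $m$, so the weight is at most $m\binom{n-1}{k-1}$, as required. From now on, assume $\nu\geqslant0$ and $\nu+\tau-1>0$.

Write $B+i$ for $B\cup\{i\}$. A packing is \textit{shifted} if $W_{B+j}\subseteq W_{B+i}$ for all $i<j$ and all $(k-1)$-sets $B$ avoiding $i,j$.

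\begin{Lemma}
\label{shift_lem}
Some packing of maximum weight in $\R^m$ is shifted.
\end{Lemma}

\begin{proof}
Fix $i<j$. For all $(k-1)$-sets $B$ avoiding $i,j$, simultaneously replace the pair $(W_{B+i},W_{B+j})$ by
$$ \big(W_{B+i}+W_{B+j},\ \ W_{B+i}\cap W_{B+j}\big). $$
This preserves the weight. We check orthogonality for $|S\cap S'|<\tau$, where we may assume $S\in\{B+i,B+j\}$.

If $S'$ contains both or neither of $i,j$, it meets $B+i$ and $B+j$ in equally many points. So $W_{S'}$ is orthogonal to both old spaces. Otherwise $S'\in\{B'+i,B'+j\}$. If $|B\cap B'|\leqslant\tau-2$, all four old pairs are orthogonal. If $|B\cap B'|=\tau-1$, then up to exchanging the two sets, $S=B+i$ and $S'=B'+j$. Here $W_{B+i}\perp W_{B'+j}$ and $W_{B+j}\perp W_{B'+i}$, so the sum is orthogonal to the intersection.

The replacement strictly decreases the integer $\sum_S\dim W_S\sum_{l\in S}l$, unless $W_{B+j}\subseteq W_{B+i}$ for every $B$. A packing of maximum weight that minimizes this integer is therefore shifted.
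\end{proof}

\begin{Lemma}
\label{extent_lem}
Let $(W_S)$ be shifted and of maximum weight. Let $\mu\geqslant0$ be least such that $W_S$ depends only on $S\cap[\mu]$. Then
$$ \mu\leqslant\tau+\frac{2u(\tau-1)}{\nu+\tau-1}\ . $$
\end{Lemma}

\begin{proof}
If $\nu=0$, the right side is $n+1$. We may thus assume $\nu\geqslant1$ and $\mu>\tau$. Put $L=n-\mu$. The \textit{traces} $S\cap[\mu]$ are the sets $P\subseteq[\mu]$ with $k-L\leqslant|P|\leqslant k$. Write $W(P)$ for the space of a trace. By shiftedness, $W(P)\subseteq W(P')$ for traces $P\subseteq P'$. Moreover, for traces $P,Q$,
\begin{equation}
\label{trace_orth}
 |P\cap Q|<\tau\ \implies\ W(P)\perp W(Q).
\end{equation}
To see this, extend $P,Q$ to $k$-sets $S,S'\subseteq[n]$, adding points outside their current union for as long as possible. Then $|S\cap S'|$ is $|P\cap Q|$ or $2k-n$, and both are less than $\tau$. Also $W(P)\subseteq W_S$ and $W(Q)\subseteq W_{S'}$.

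Call $B\subseteq[\mu-1]$ \textit{flexible} if both $B$ and $B+\mu$ are traces, that is, $k-L\leqslant|B|\leqslant k-1$. For such $B$ let
$$ g(B)=\dim W(B+\mu)-\dim W(B)\geqslant0. $$
Let $g_a$ be the sum of $g(B)$ over flexible sets of size $a$. By minimality of $\mu$, some $g_a$ is positive. Call $B,B'\subseteq[\mu-1]$ \textit{partners} if $B\cup B'=[\mu-1]$ and $|B\cap B'|=\tau-1$. Their sizes then sum to $\mu+\tau-2$.

\textit{An exchange.} Let $\Uc,\Dc$ be disjoint families of flexible sets, such that every flexible partner of a member of $\Uc$ lies in $\Dc$. Enlarge $W(B)$ to $W(B+\mu)$ for $B\in\Uc$, and shrink $W(B+\mu)$ to $W(B)$ for $B\in\Dc$. We claim that the result is a packing. In checking this, $W(\cdot)$ denotes the old spaces.

It suffices to consider $|S\cap S'|<\tau$ where $S$ has trace $B\in\Uc$. Let $B'=S'\cap[\mu-1]$, so $|B\cap B'|<\tau$. If the new space of $S'$ is $W(B')$, it is orthogonal to $W(B+\mu)$ by \eqref{trace_orth}. Otherwise it is $W(B'+\mu)$, where $B'+\mu$ is a trace and $B'\notin\Dc$. If $|B\cap B'|\leqslant\tau-2$, then \eqref{trace_orth} applies again. If some $j\in[\mu-1]$ avoids $B\cup B'$, then
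$$ W(B+\mu)\subseteq W(B+j)\perp W(B'+\mu). $$
In the remaining case $B'$ is a partner of $B$, and
$$ k-1\geqslant|B'|\geqslant\mu+\tau-1-k=k-L+\nu. $$
So $B'$ is flexible and lies in $\Dc$, a contradiction. This proves the claim.

Exactly $\binom{L}{k-|P|}$ sets have trace $P$. As the weight was maximal,
\begin{equation}
\label{exchange}
 \sum_{B\in\Uc}g(B)\tbinom{L}{k-|B|}\leqslant\sum_{B\in\Dc}g(B)\tbinom{L}{k-|B|-1}.
\end{equation}
Fix $a$ with $g_a>0$, and let $b=\mu+\tau-2-a$. Since $1\leqslant k-a\leqslant L$, we may define
$$ \rho_a\coloneqq\frac{\binom L{k-a}}{\binom L{k-a-1}}=\frac{\nu+k-b}{k-a}\ . $$

\textit{The case $a\neq b$.} Take for $\Uc$ and $\Dc$ all flexible sets of sizes $a$ and $b$. Then \eqref{exchange} reads $g_a\binom L{k-a}\leqslant g_b\binom L{k-b-1}$, so $g_b>0$. Exchanging $a,b$ and multiplying the two inequalities gives $\rho_a\rho_b\leqslant1$. But
$$ \rho_a\rho_b=\frac{(\nu+k-a)(\nu+k-b)}{(k-a)(k-b)}>1, $$
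so this case is impossible.

\textit{The case $a=b$.} Put $r=\mu-1-a$. Then $\mu=\tau+2r$, $a=\tau+r-1$ and $k-a=u-r$. For $i\in[\mu-1]$, let $\Uc$ consist of the $a$-subsets of $[\mu-1]$ that omit $i$, and $\Dc$ of those that contain $i$. Every partner of a member of $\Uc$ is in $\Dc$. Summing \eqref{exchange} over $i$ gives $r\rho_a\leqslant a$, that is,
$$ r(\nu+u-r)\leqslant(\tau+r-1)(u-r). $$
This simplifies to $r(\nu+\tau-1)\leqslant u(\tau-1)$, which is the stated bound on $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{AK_thm}]
Take a shifted packing of maximum weight, with $\mu$ as in Lemma \ref{extent_lem}. Assign $W_S$ to the reversed complement $\{n+1-i:i\notin S\}$. This gives a shifted packing of maximum weight for the parameters $k^*=n-k$ and $\tau^*=\nu+1$, for which $u^*=u$ and $\nu^*=\tau-1$. By Lemma \ref{extent_lem}, $W_S$ also depends only on the intersection of $S$ with the last $\mu^*$ points of $[n]$, where
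$$ \mu^*\leqslant\nu+1+\frac{2u\nu}{\nu+\tau-1}\ . $$
Adding the two bounds gives $\mu+\mu^*\leqslant n+2$. If $\mu<2$, replace it by $2$. The packing is then invariant under permutations of $[\mu-2]$, and depends only on $S\cap[\mu]$. So $W_S$ is a function of the triple
$$ (x_1,x_2,x_3)=\big(|S\cap[\mu-2]|,\,|S\cap[\mu-1]|,\,|S\cap[\mu]|\big). $$

This function is monotone. Indeed, represent each triple by the set whose points are leftmost within $[\mu-2]$ and within $[n]\setminus[\mu]$. If the triple of $S$ is coordinatewise at most that of $S'$, then $|S\cap[j]|\leqslant|S'\cap[j]|$ for all $j$. Thus $S'$ arises from $S$ by moving points to the left, and $W_S\subseteq W_{S'}$.

The triples with $x_3-x_1\leqslant1$ are totally ordered, since
\begin{align*}
 (x,x,x)&\leqslant(x,x,x+1)\leqslant(x,x+1,x+1)\\
 &\leqslant(x+1,x+1,x+1).
\end{align*}
So are the remaining triples $(x,x+1,x+2)$. Hence the spaces $W_S$ form two chains.

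Any two flags of subspaces have a common adapted basis; this is the Bruhat decomposition of $\mathrm{GL}_m$. So there is a basis $v_1,\ldots,v_m$ of $\R^m$, not necessarily orthogonal, such that each $W_S$ is spanned by the $v_i$ it contains. Let $\mathcal F_i=\{S:v_i\in W_S\}$. As $v_i$ is not orthogonal to itself, any two members of $\mathcal F_i$ share at least $\tau$ points. By the complete intersection theorem,
$$ \sum_S\dim W_S=\sum_{i=1}^m|\mathcal F_i|\leqslant m\cdot\AK(n,k,\tau). $$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr_thm}]
If $K-t\leqslant s$, every coalition has a loop, so $\Pc(\Gamma)=\{0\}$; in this case $\lambda^\star=1$. Otherwise, index coalitions by their complements $S$, and put $n=K$, $k=K-t$ and $\tau=s+1$. The conditions $|S\cap[\tau+2r]|\geqslant\tau+r$ and $|C\cap[2r+s+1]|\leqslant r$ are equivalent, so
$$ \AK(K,K-t,s+1)=(1-\lambda^\star)\tbinom Kt. $$
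Theorems \ref{region_thm} and \ref{AK_thm} give the first statement.

In the committee scheme, $f_J^Tf_J$ has degree at most $2r$, and at least $2r+1$ members of $J$ respond. So the server recovers $\Ab^T\Ab$ by affine steps. Suppose $|C\cap J|\leqslant r$. For any $\Eb$, adding
$$ \Eb\cdot\prod_{i\in C\cap J}(1-x/i) $$
to $f_J(x)$ adds $\Eb$ to $\Ab_J$ and leaves $V_C$ unchanged. For each $C$, a fraction $1-\lambda^\star$ of the committees satisfies $|C\cap J|\leqslant r$. Lemma \ref{dim_lem} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hoff_prop}]
In a good cell, define $W_C$ and $\kappa$ as in the proof of Theorem \ref{conv_thm}. If $\kappa\geqslant\eta^2N/4$, then $\lceil N/\kappa\rceil\leqslant5/\eta^2$, and \eqref{kappa_bd} contradicts the assumption on $T$. So $\kappa<\eta^2N/4$.

Let $\Pb_C$ be the orthogonal projector onto $W_C$, let $\bar\Pb$ be the average of these projectors, and put $\gamma=\tr\bar\Pb/N$. For $C\sim C'$ we have $\tr(\Pb_C\Pb_{C'})=\|\Pb_C\Pb_{C'}\|_F^2\leqslant\kappa$.

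Here $\Gamma$ is the Kneser graph of $(K-t)$-sets. The eigenvalues of its normalized adjacency matrix are at least $-\beta$, for $\beta=(K-t)/t$ \cite{Lov79}. (For $t=K$ it is a single loop.) Applying this to each entry of $\Pb_C-\bar\Pb$ gives
\begin{align*}
 \kappa&\geqslant\E_{C\sim C'}\tr(\Pb_C\Pb_{C'})\\
 &\geqslant\|\bar\Pb\|_F^2-\beta\big(\gamma N-\|\bar\Pb\|_F^2\big)\\
 &\geqslant N(1+\beta)\,\gamma\,\big(\gamma-(1-t/K)\big),
\end{align*}
where we used $\|\bar\Pb\|_F^2\geqslant\gamma^2N$. Hence $\gamma\leqslant1-t/K+\eta/2$. Combine this with \eqref{W_dim}, and average over the cells by Lemma \ref{dim_lem}.
\end{proof}

\section{Proofs of Section \ref{mix_sec}}

\begin{proof}[Proof of Proposition \ref{row_prop}]
A packing by coordinate subspaces of $\R^m$ amounts to a choice of $m$ independent sets, one for each coordinate. The closure of the profiles of such packings is $\STAB(\Gamma)$. For these packings Algorithm \ref{alg} is row-wise, which proves achievability.

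Conversely, in a row-wise scheme the equations $\dd V_C(u)=0$ separate by rows. So $\Hc_C$ is a direct sum of spaces $\Hc_{C,j}\subseteq\R^{1\times d}$, one for each row $j$. For almost every $\Gb\in\R^{d\times2q}$, we have $\Hc_{C,j}\Gb=\R^{1\times2q}$ whenever $\dim\Hc_{C,j}\geqslant2q$. Every other row contributes more than $d-2q$ to the codimension of $\Hc_C$. Thus
$$ W_C=\operatorname{span}\{\mathbf e_j:\dim\Hc_{C,j}\geqslant2q\} $$
satisfies the conclusion of Lemma \ref{proj_lem}. With this choice, \eqref{trim} is a packing by coordinate subspaces. The proofs of Theorems \ref{conv_thm} and \ref{region_thm} then hold with $\STAB(\Gamma)$ in place of $\Pc(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mix_thm}]
Given a simple graph, create a worker labeled $\{v\}$ for each vertex, and a worker labeled $\{v,v'\}$ for each pair of distinct nonadjacent vertices. Let $C_v$ consist of the workers whose label omits $v$. Then $C_v\cup C_{v'}$ contains all workers exactly when $v,v'$ are adjacent. So the given graph is the conflict graph of this pattern, and Theorem \ref{region_thm} and Proposition \ref{row_prop} apply to it.

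\textit{Part 1.} Take the graph on $\{\pm1\}^n$ in which orthogonal vectors are adjacent. The lines $W_v=\R v$ form a packing with constant profile $1/n$. Frankl and R\"odl \cite{FR87} prove that there is an absolute constant $\theta<1$ such that, when $4$ divides $n$, every independent set has at most $(2\theta)^n$ vertices. So every point of $\STAB(\Gamma)$ has average at most $\theta^n$.

\textit{Part 2.} We use the following result of \cite[Sec.~12]{JNVWY20}. From a Turing machine one can compute a finite two-player one-round game, with a rational distribution of questions, with these properties. If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$. If it halts, some finite-dimensional projective strategy wins with probability $1$ and is \textit{consistent}: its state $\psi$ satisfies $(P\otimes I)\psi=(I\otimes P)\psi$ for every projector $P$ of either player.

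We use a game graph, as in \cite{MRV16}. Its vertices are the triples (player, question, answer). Join two different answers of the same player to the same question. Also join vertices of different players if their pair of questions has positive probability and their answers lose. Give each vertex a weight equal to half the probability that its player receives its question. The answers to one question receive orthogonal subspaces, so every profile has weighted sum at most $1$.

Suppose that the machine halts. Write $\psi$ as a matrix $\Psi$, with column space $U$. Consistency says $P\Psi=\Psi P^T$, so $U$ is invariant under all the projectors. For a losing pair $P,Q$ whose questions have positive probability,
$$ PQ\Psi=P\Psi Q^T=0. $$
Thus the subspaces $PU$ are orthogonal along every edge, and those of one question sum to $U$. Regarded as real subspaces, they form a packing with weighted sum $1$.

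Conversely, take a packing in $\R^m$ with weighted sum $1-\epsilon$. Let the players share the maximally entangled state of dimension $m$. Each measures with the projectors of the question received, and answers arbitrarily on the leftover outcome. Real projectors $P,Q$ occur together with probability $\tr(PQ)/m$, which is zero along an edge. So the players lose only if a leftover outcome occurs. The probabilities of this for the two players sum to $2\epsilon$. If the machine does not halt, then $1-2\epsilon\leqslant1/2$, so every point of $\Pc(\Gamma)$ has weighted sum at most $3/4$.

Distinguishing the two cases would decide the halting problem.
\end{proof}

\end{document}
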